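\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},heightrounded,textwidth=420pt]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsi\varepsilon

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[On-line Interval Coloring with Vector Constraints]{On-line Interval Coloring with Vector Constraints: a Lower Bound of $(3+\sqrt{2})d$, and Nearly Exact Bounds for Unit Intervals with Cardinality $k\leq\frac{d+1}{2}$}
\author{Claude}
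\date{Autonomous unpublished manuscript}

\begin{abstract}
We study on-line coloring of intervals that carry $d$-dimensional vectors of weights.
At every point, the weights in each color must sum to at most $1$ in each coordinate.
For every $d\geq1$ we show that the asymptotic competitive ratio is at least $(3+\sqrt2)d+2-\sqrt2>4.41d$, against a known upper bound of $10d$.
The main step is a lower bound of $\sqrt2(d-1)+2$ for arbitrarily small weights, where the upper bound tends to $2d$.

For unit intervals, with the further constraint that each color covers a point at most $k$ times, we show that the ratio lies between $k$ and $k+1$ whenever $d\geq 2k-1$.
All the lower bounds also hold for randomized algorithms.
\end{abstract}

\maketitle

\section{Introduction}

All intervals in this paper are closed and have positive length, unless stated otherwise.
Each comes with a vector of \emph{weights} from $[0,1]^d$.
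A coloring satisfies the \emph{vector constraint} if, for every color and every point, the vectors of the intervals of that color through that point sum to at most $1$ in every coordinate.
It satisfies the \emph{$k$-cardinality constraint} if no point lies in more than $k$ intervals of one color.

The \emph{$d$-dimensional game} has two players.
Presenter reveals weighted intervals one at a time.
Algorithm colors each of them immediately and permanently, subject to the vector constraint, and tries to use few colors.
In the \emph{$(k,d)$ game} both constraints apply.
In the \emph{unit} variant every interval has length $1$.
A set of intervals is \emph{$m$-colorable} if the constraints of the game can be met off-line with $m$ colors.

The \emph{asymptotic competitive ratio} of a game is the infimum of all $r$ such that some strategy for Algorithm uses at most $rm+o(m)$ colors on $m$-colorable sets.
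Here $k$ and $d$ are fixed and $m$ grows.
Lower bounds on it also apply to the absolute ratio, in which the term $o(m)$ is not allowed.

We number the colors in order of first use, and Presenter stops once the required number of colors has appeared.
A strategy for Presenter is \emph{finite} if its decision tree is finite.
Such a strategy takes a bounded number of rounds and draws its endpoints from a finite set.
When lengths are unrestricted, it can be moved by any increasing map of this set.

\subsection{Previous work}

For intervals of weight $1$, Kierstead and Trotter~\cite{KT} proved that $3m-2$ colors suffice on $m$-colorable sets, and that Presenter has a finite strategy forcing that many.
For $d=1$ and arbitrary weights, the ratio is at most $10$~\cite{AFLN,N}.
Epstein and Levy~\cite{EL2} proved a lower bound of $\frac{24}{7}$, which Mikos~\cite{M} raised to $4.1626$.
The vector and cardinality constraints were introduced in~\cite{EL2}.
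Replacing every vector by its largest entry multiplies the optimum by at most $d$, so the ratio of the $d$-dimensional game is at most $10d$.

Gutowski and Mikos~\cite{GM} built on the graph coloring strategy of Halld\'orsson and Szegedy~\cite{HS} and its encoding in vectors by Azar et al.~\cite{ACKS}.
On sets that are $m\brac{\frac dk+\log d+3}$-colorable in the $(k,d)$ game, they force $(5m-3)\frac{d}{\log d+3}$ colors, and $\floor{\frac{5m}{2}}\frac{d}{\log d+3}$ colors with unit intervals.
Without the cardinality constraint, this gives lower bounds of order $d/\log^2d$.

Kawarabayashi, Yoneda and Yoneda~\cite{KYY} recently showed how to keep every color class at size at most two on an $O(\log n)$-colorable graph with $n$ vertices.
Through the same encoding, this gives deterministic lower bounds of order $d/\log d$ in the $d$-dimensional game, and close to $k/2$ in the unit $(k,d)$ game when $d$ is much larger than $k\log k$.
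These bounds come from vector bin packing, the case in which all intervals coincide.
For sufficiently small weights, that problem has a constant ratio~\cite{ACFR}.

\subsection{Our results}

Throughout, let
\[
\theta_d=\sqrt2\,(d-1)+2 .
\]
In Section~\ref{sec:small} we prove a lower bound of $\theta_d$ in the $d$-dimensional game using arbitrarily small weights.
As the weights tend to $0$ the upper bound tends to $2d$, so the constant is optimal to within a factor of $\sqrt2$.

In Section~\ref{sec:general} we add a phase with large weights and obtain the lower bound $\theta_d+3d=(3+\sqrt2)d+2-\sqrt2$.
This is within a factor of $2.27$ of the upper bound for every $d$, and it equals $5$ for $d=1$.

In Section~\ref{sec:unit}, which is independent of the other two, we show that the ratio of the unit $(k,d)$ game lies between $k$ and $k+1$ when $d\geq2k-1$.
In this range the bound of~\cite{GM} for unit intervals can therefore be raised to $k$, and not beyond $k+1$.
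We do not determine the leading constant in $d$ for either game without the cardinality constraint.

We borrow several devices.
Repeating a strategy until an outcome recurs goes back to~\cite{KT}.
Bisection on endpoints is the separation strategy of~\cite{EL1,GM}, and bisection on weights is familiar from bin packing~\cite{BBDEL}.
Blocking a weight close to $1$ by a tiny weight is from~\cite{ACKS}.
Collecting colors on light intervals before playing heavy ones is the plan of~\cite{M}.
The aim of allowing only two intervals per color is taken from~\cite{KYY}.

\section{Small weights}\label{sec:small}

\begin{theorem}\label{thm:small}
For every $d\geq1$, $\epsi\in(0,1)$ and all sufficiently large $m$, Presenter has a finite strategy in the $d$-dimensional game that forces at least $(\theta_d-\epsi)m$ colors on an $m$-colorable set.
All weights lie in $(0,\epsi]$, and each new interval contains a point not covered by earlier intervals.
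\end{theorem}

The idea is as follows.
Capacity that a color uses at one point is unavailable to every longer interval through that point.
Let $M_{ij}$ be the rate at which Algorithm loses capacity in coordinate $i$, summed over all colors, as Presenter is allowed more load in coordinate $j$.
We show that, up to a small error, $M_{jj}\geq2$ and $M_{ij}M_{ji}\geq2$.
The rates then sum to at least $d\theta_d$, while each color has total capacity $d$.
Much of the work goes into defining these rates, since Algorithm may behave differently on different parts of the line.

Vectors and matrices are compared entrywise.
We write $e_1,\ldots,e_d$ for the standard basis, $\one$ for its sum, $[n]=\set{1,\ldots,n}$ and $\mathbb N=\set{0,1,\ldots}$.

\subsection{The labeled game}

Fix integers $q\geq2$ and $N\geq1$.
Give every real number a \emph{label} from $[N]\times[d]$ so that each label occurs densely.
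In the \emph{labeled game}, weights are nonzero vectors from $\set{0,\ldots,q}^d$, and Algorithm picks colors from $[N]$ with no constraint.
A point with label $(c,i)$ is \emph{pure} if all intervals containing it have color $c$.
Its \emph{value} is then the sum of the $i$-th weights of these intervals.
In particular, an uncovered point is pure and has value $0$.
Presenter must obey two rules:
\begin{itemize}
\item[(R1)] both endpoints of a new interval are pure just before it is presented;
\item[(R2)] a new interval contains a point not covered by earlier intervals.
\end{itemize}

A \emph{window} of a play is a nonempty open interval $W$ such that every presented interval is contained in $W$ or disjoint from it.
It is \emph{empty} if it contains no presented interval.
Every window has uncovered points near its ends.
The \emph{height} of $W$ is the least vector $u$ such that, for each $p\in W$, the weights of the intervals with $p$ in their \emph{interior} sum to at most $u$.
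The \emph{score} of $W$ is the $N\times d$ matrix whose entry $(c,i)$ is the largest value of a pure point of $W$ with label $(c,i)$.
The height and score of a play are those of the window $\mathbb R$.

For $w\in\mathbb N^d$, let $\mcH(w)$ be the set of matrices $\Delta\in\mathbb N^{N\times d}$ for which Algorithm has a strategy keeping the score at most $\Delta$ in all plays of height at most $w$.

If $\Delta\in\mathbb N^{N\times d}$ is not in $\mcH(w)$, then Presenter has a \emph{finite} strategy of height at most $w$ that makes some entry of the score exceed that of $\Delta$.
Indeed, if there is no such strategy from some play, then after any move of Presenter one of the $N$ replies preserves this property.
So if there were none at the start, Algorithm could keep the score at most $\Delta$ forever.

The first lemma plays one game on top of another.

\begin{lemma}\label{lem:compose}
Let $\mcA$ be a strategy for Algorithm, $u,v\in\mathbb N^d$ and $X,Y\in\mathbb N^{N\times d}$.
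Suppose that for every $n$ some play against $\mcA$ has a window $W$ of height at most $u$ such that
\begin{enumerate}
\item $W$ contains $n$ disjoint windows, each of score at least $X$;
\item however the play continues inside $W$, the score of $W$ is at most $Y$ as long as its height is at most $u+v$.
\end{enumerate}
Then $Y-X\in\mcH(v)$.
\end{lemma}

\begin{proof}
Clearly $X\leq Y$.
Suppose that a finite strategy of height at most $v$ exceeds $Y-X$.
Let $p_1<\dots<p_n$ list all its possible endpoints and, for each leaf of its tree, a pure point witnessing the excess.
Take the play given for this $n$.
In the $s$-th window from the left, choose a pure point $p'_s$ with the label of $p_s$ and with value at least the corresponding entry of $X$.
Now run the finite strategy against $\mcA$ with each $p_s$ replaced by $p'_s$.

At every moment $p'_s$ is pure exactly when $p_s$ is pure in the simulated play, so (R1) holds.
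By (R2) in the simulated play, each new interval contains a segment $(p_s,p_{s+1})$ that avoids the earlier simulated intervals.
The original play leaves a point of $(p'_s,p'_{s+1})$ uncovered, so (R2) holds too.
The height of $W$ stays at most $u+v$.
At the end, some $p'_s$ is pure and its value exceeds the corresponding entry of $X+(Y-X)$, contrary to (2).
\end{proof}

The second lemma splits a game into layers.

\begin{lemma}\label{lem:split}
Let $\Delta\in\mcH(w)$, and let $u^1\leq\dots\leq u^T\leq w$ be vectors in $\mathbb N^d$.
There are matrices $0\leq X^1\leq\dots\leq X^T\leq\Delta$ such that $X^b-X^a\in\mcH(u^b-u^a)$ for all $a\leq b$.
\end{lemma}

\begin{proof}
Let $\mcA$ witness $\Delta\in\mcH(w)$.
A \emph{position} $P$ is a play against $\mcA$ of height at most $w$, together with an empty window $W$.
For $u\leq w$, a \emph{$u$-continuation} of $P$ adds intervals inside $W$ and keeps the height of $W$ at most $u$.
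Let $X(P,u)\leq\Delta$ be the entrywise maximum of the score of $W$ over all $u$-continuations.
A \emph{$u$-successor} of $P$ consists of a $u$-continuation and an empty window inside $W$.
This relation is reflexive and transitive, and $X(P',u)\leq X(P,u)$ for every $u$-successor $P'$ of $P$.

Let $P_{T+1}$ be the empty play with the window $\mathbb R$.
For $t=T,\ldots,1$, choose a $u^t$-successor $P_t$ of $P_{t+1}$ that minimizes the sum of the entries of $X^t=X(P_t,u^t)$.
By minimality,
\begin{equation}\label{eq:stable}
X(P,u^t)=X^t\quad\text{for every $u^t$-successor $P$ of $P_t$.}
\end{equation}

Fix $a\leq b$ and $n$.
Divide the window of $P_a$ into $n$ parts, and each part into $Nd$ smaller windows, one for each label.
By~\eqref{eq:stable} we can visit the small windows one after another and attain in each the corresponding entry of $X^a$, using height at most $u^a$.
Each of the $n$ parts then has score at least $X^a$.
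Moreover, $P_a$ is a $u^b$-successor of $P_b$, so $X(P_a,u^b)=X^b$.
Lemma~\ref{lem:compose} gives $X^b-X^a\in\mcH(u^b-u^a)$.
\end{proof}

\subsection{Two coordinates}

Let $f(\Delta)\in\mathbb N^d$ be the vector of column sums of $\Delta$.

\begin{lemma}\label{lem:sweep}
Let $\Delta\in\mcH(w)$ and $j\in[d]$.
\begin{itemize}
\item[(a)] We have $f_j(\Delta)\geq2(w_j-q)$.
\item[(b)] Let $i\neq j$, $S\subseteq[N]$ and $\xi=q+(w_i+w_j)/q$. Then
\[
\sum_{c\in S}\Delta_{c,i}\geq w_i-\xi
\qquad\text{or}\qquad
\sum_{c\notin S}\Delta_{c,j}\geq2(w_j-\xi).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $g(X)=\sum_{c\in S}X_{c,i}$ and $h(X)=\sum_{c\notin S}X_{c,j}$, taking $S=\emptyset$ in part (a).
We play against a strategy witnessing $\Delta\in\mcH(w)$.

A \emph{probe} of weight $v$ is played in an empty window and uses at most three intervals, all of weight $v$.
Present one interval and let $c$ be its color.
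To its right, present $[p_1,p_2]$, where $p_2$ has label $(c,j)$.
If this interval also gets color $c$, present $[p_2,p_3]$.
These moves are legal and the intervals have disjoint interiors.
Let $X$ be the score of the window.
If a color from $S$ was used, then $g(X)\geq v_i$.
Otherwise $h(X)\geq2v_j$, because either two colors outside $S$ were used or $p_2$ is pure with value $2v_j$.

(a) Suppose that $w_j\geq q$, and play probes of weight $qe_j$ in many disjoint windows.
All scores are at most $\Delta$, so some score $X$ occurs arbitrarily often.
It has $f_j(X)\geq2q$, and Lemma~\ref{lem:compose} gives $\Delta-X\in\mcH(w-qe_j)$.
Applying this $\floor{w_j/q}$ times proves (a).

(b) Suppose that $w_i,w_j\geq q$.
We claim that there are $a\in\set{0,\ldots,q-1}$ and $X\geq0$ such that, for $u=(q-a)e_i+(a+1)e_j$,
\begin{equation}\label{eq:step}
\Delta-X\in\mcH(w-u),\qquad g(X)\geq u_i-1,\qquad h(X)\geq2(u_j-1).
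\end{equation}

Put $v^a=(q-a)e_i+ae_j$ and fix $n$.
Presenter maintains an index $a$ and a window $W$ that contains only probes of weight $v^a$.
The window is divided into windows $W_1,\ldots,W_n$, each with a score satisfying $h\geq2a$.
Initially $a=0$ and $W$ is empty.
Inside each $W_s$ Presenter chooses an empty window $W'_s$, divides it into $n$ windows, and plays a probe of weight $v^{a+1}$ in each of them.

\smallskip
\noindent\textbf{Case 1.} Some $W'_s$ contains no probe with $g\geq q-a-1$.
Then $a+1<q$, and all $n$ probes in $W'_s$ have $h\geq2(a+1)$.
Presenter repeats the procedure with $W'_s$ and $a+1$.

\smallskip
\noindent\textbf{Case 2.} Every $W'_s$ contains a probe with $g\geq q-a-1$.
Presenter stops.

\smallskip
Case 2 eventually occurs.
All intervals have disjoint interiors, so the play has height at most $q(e_i+e_j)\leq w$.
The final window $W$ contains only the weights $v^a$ and $v^{a+1}$, so its height is at most $u$.
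The score of each $W_s$ satisfies both inequalities in~\eqref{eq:step}.
There are finitely many possible indices and scores.
Hence, for some pair $(a,X)$, there are plays ending at index $a$ in which arbitrarily many of the $W_s$ have score $X$.
Lemma~\ref{lem:compose} proves~\eqref{eq:step}.

Apply~\eqref{eq:step} repeatedly until coordinate $i$ or $j$ of the remaining height is below $q$.
As $u_i+u_j=q+1$, this takes at most $(w_i+w_j)/q$ steps.
The subtracted matrices sum to at most $\Delta$.
If coordinate $i$ ran out, then $g(\Delta)\geq w_i-\xi$.
Otherwise $h(\Delta)\geq2(w_j-\xi)$.
\end{proof}

\subsection{All coordinates}

Fix a positive integer $K$.
Let $\mcH_K(w)$ consist of the matrices in $\mcH(w)$, for any number of rows $N$, whose entries are at most $K$.
Let $\nu(\Delta)$ be the number of nonzero rows of $\Delta$, and put $F(\Delta)=(f(\Delta),\nu(\Delta))$.
Let $\mcD\subseteq\mathbb R^d\times\mathbb R$ be the set of limits of $F(\Delta)/L$ along sequences with $L\to\infty$ and $\Delta\in\mcH_K(L\one)$.
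This set is closed, and every $(\rho,\sigma)\in\mcD$ has $\rho\geq0$ and $0\leq\sigma\leq\|\rho\|_1$.

\begin{lemma}\label{lem:limit}
Every $(\rho,\sigma)\in\mcD$ satisfies $\|\rho\|_1\geq d\brac{\theta_d-3d/q}$.
\end{lemma}

\begin{proof}
Assume that $\mcD\neq\emptyset$ and fix $\eta\in(0,1)$.
Consider the linear functionals
\[
\lambda(\rho,\sigma)=\sum_{j=1}^d\lambda_j\rho_j-\lambda_0\sigma,
\qquad \lambda_1,\ldots,\lambda_d\in(1,1+\eta),\quad\lambda_0\in(0,\eta).
\]
On $\mcD$ we have $(1-\eta)\|\rho\|_1\leq\lambda(\rho,\sigma)\leq(1+\eta)\|\rho\|_1$, so the sublevel sets of $\lambda$ in $\mcD$ are compact.
The minimum of $\lambda$ over $\mcD$ is a concave function of the coefficients.
It is therefore differentiable somewhere, and there the gradient determines the minimizer.
Fix such a $\lambda$, with unique minimizer $z=(\rho,\sigma)$, and put $\mu=\lambda(z)$.
Since $\eta$ is arbitrary, it suffices to prove the inequality for $z$.

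On matrices over $\mathbb N$, the map $f$ is additive and $\nu$ is subadditive.
Thus $\lambda\circ F$ is superadditive, and it is also nonnegative.

\medskip
\noindent\textbf{Step 1.}
\emph{For every finite chain $\Gamma\subset\mathbb Q^d$ there is a sequence of integers $\ell\to\infty$, with matrices $X(x)$, $x\in\Gamma$, for each $\ell$, such that}
\begin{align}
X(y)-X(x)&\in\mcH_K(\ell(y-x))&&\text{whenever }x\leq y,\label{eq:layers}\\
F(X(y)-X(x))&=\ell tz+o(\ell)&&\text{whenever }y=x+t\one,\ t>0.\label{eq:regular}
\end{align}

Call a pair as in~\eqref{eq:regular} \emph{diagonal}, of length $t$.
After translating and enlarging $\Gamma$, we may assume that it runs from $0$ to $P\one$ for a positive integer $P$.
Fix $n\geq2$ and let $\Gamma_n=\bigcup_{s=0}^{n-1}(\Gamma+sP\one)$, which is again a chain.
Take a sequence of matrices $\Delta\in\mcH_K(L\one)$ with $L\to\infty$ and $F(\Delta)/L\to z$.
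For each of them, let $\ell\leq L/(nP)$ be the largest integer with $\ell\Gamma\subset\mathbb Z^d$.
Lemma~\ref{lem:split}, applied to $\ell\Gamma_n$, gives matrices that satisfy~\eqref{eq:layers} on $\Gamma_n$.
Along a subsequence, all the limits
\[
\Phi(x,y)=\lim F(X(y)-X(x))/\ell
\]
exist.
For a diagonal pair of length $t$ we have $\Phi(x,y)/t\in\mcD$.
Its \emph{excess} $\lambda(\Phi(x,y))-t\mu$ is therefore nonnegative.

Let $(x,y)$ be a diagonal pair in $\Gamma$.
In the chain
\[
x\leq y\leq x+P\one\leq y+P\one\leq\dots\leq x+(n-1)P\one,
\]
consecutive distinct points form diagonal pairs of total length $(n-1)P$.
By superadditivity, the values $\lambda(\Phi)$ of these pairs sum to at most $\lim\lambda(F(\Delta))/\ell=nP\mu$.
So their excesses sum to at most $P\mu$.
Summing over $(x,y)$, we find $s\in\set{0,\ldots,n-2}$ such that every diagonal pair in $\Gamma+sP\one$ has excess at most $|\Gamma|^2P\mu/(n-1)$.

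Now let $n\to\infty$.
By compactness and the uniqueness of $z$, the vectors $\Phi/t$ of these pairs tend to $z$.
For each $n$, take a sufficiently late term of its sequence and restrict it to the chosen translate of $\Gamma$.
This proves Step 1.

\medskip
\noindent\textbf{Step 2.}
\emph{There is a Lipschitz map $\varphi\colon\mathbb R^d\to\mathbb R^d$ such that, for all $y\in\mathbb R^d$, $t\in\mathbb R$ and $\alpha,\beta>0$:}
\begin{itemize}
\item[(i)] \emph{$\varphi$ is nondecreasing and $\varphi(y+t\one)=\varphi(y)+t\rho$;}
\item[(ii)] \emph{$\varphi_j(y+\beta e_j)-\varphi_j(y)\geq2\beta$ for every $j$;}
\item[(iii)] \emph{for all $i\neq j$, at least one of the following holds:}
\begin{align*}
\varphi_i(y+\beta e_j)-\varphi_i(y)&\geq\alpha-(\alpha+\beta)/q,\\
\varphi_j(y)-\varphi_j(y-\alpha e_i)&\geq2\beta-2(\alpha+\beta)/q.
\end{align*}
\end{itemize}

Let $Q\subset\mathbb Q^d$ be a finite set containing $0$.
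Choose a finite chain $\Gamma$ that contains a translate, by a multiple of $\one$, of every chain in $Q$.
For this it is enough to place the translates far apart.
We also arrange that the least element $x_0$ and the greatest element of $\Gamma$ form a diagonal pair.
Apply Step 1 and pass to a subsequence along which
\[
\psi(x)=\lim f(X(x)-X(x_0))/\ell
\]
exists for all $x\in\Gamma$.
By~\eqref{eq:regular}, $\psi(x+t\one)=\psi(x)+t\rho$ whenever both points lie in $\Gamma$.
This formula therefore extends $\psi$ consistently to $\Gamma+\mathbb Q\one$, which contains $Q$.
Subtract a constant so that $\psi(0)=0$.

The differences in (i)--(iii) do not change under translation along $\one$, so a condition on a chain in $Q$ can be checked on its translate in $\Gamma$.
In this way $\psi$ satisfies (i) on $Q$, and it satisfies (ii) on $Q$ by Lemma~\ref{lem:sweep}(a).
For (iii), put $t=\alpha+\beta$ and suppose that $Q$ contains the chain
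\[
y-t\one\leq y-\alpha e_i\leq y\leq y+\beta e_j\leq y+t\one .
\]
Translate it into $\Gamma$.
By the last coordinate of~\eqref{eq:regular} and inclusion--exclusion, the number of rows that are nonzero in both $X(y)-X(y-t\one)$ and $X(y+t\one)-X(y)$ is
\[
\ell t\sigma+\ell t\sigma-2\ell t\sigma+o(\ell)=o(\ell).
\]
Hence only $o(\ell)$ rows are nonzero in both of the smaller matrices
\[
\Delta'=X(y)-X(y-\alpha e_i),\qquad\Delta''=X(y+\beta e_j)-X(y).
\]
Let $S$ be the set of nonzero rows of $\Delta''$.
Since entries are at most $K$,
\[
\sum_{c\in S}(\Delta'+\Delta'')_{c,i}\leq f_i(\Delta'')+o(\ell),
\qquad
\sum_{c\notin S}(\Delta'+\Delta'')_{c,j}\leq f_j(\Delta').
\]
Apply Lemma~\ref{lem:sweep}(b) to $\Delta'+\Delta''\in\mcH(\ell\alpha e_i+\ell\beta e_j)$, divide by $\ell$ and pass to the limit.
This gives (iii) for $\psi$.

Let $Q$ run through an increasing sequence with union $\mathbb Q^d$.
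By (i), for each rational $x$ we eventually have $|\psi_j(x)|\leq\rho_j\|x\|_\infty$.
A subsequence of the maps $\psi$ thus converges pointwise on $\mathbb Q^d$.
The limit satisfies (i)--(iii) for rational arguments, and (i) makes it Lipschitz.
All three conditions are closed, so they pass to its continuous extension $\varphi$.

\medskip
\noindent\textbf{Step 3.}
By Rademacher's theorem, $\varphi$ is differentiable at some point.
Let $M_{ij}=\partial\varphi_i/\partial x_j$ at that point.
By (i) and (ii), we have $M\geq0$, $M\one=\rho$ and $M_{jj}\geq2$.
Fix $i\neq j$ and $\tau>0$.
Taking $\alpha=\tau\beta$ in (iii) and letting $\beta\to0$ gives
\[
M_{ij}+\frac1q\geq\tau\brac{1-\frac1q}
\qquad\text{or}\qquad
M_{ji}+\frac2q\geq\frac2\tau\brac{1-\frac1q}.
\]
Let $\tau$ decrease to the value at which the first inequality becomes an equality.
We obtain
\[
\brac{M_{ij}+\frac1q}\brac{M_{ji}+\frac2q}\geq2\brac{1-\frac1q}^2 .
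\]
By the AM--GM inequality, $M_{ij}+M_{ji}\geq2\sqrt2-6/q$.
Therefore
\[
\|\rho\|_1=\sum_{i,j}M_{ij}\geq2d+\binom d2\brac{2\sqrt2-\frac6q}\geq d\brac{\theta_d-\frac{3d}{q}}.\qedhere
\]
\end{proof}

For the off-line coloring we use the following result~\cite[Theorem~1]{AHLMS}.
Every finite family of intervals can be split into $m$ classes so that, at each point, the numbers of intervals from any two classes differ by at most one.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Choose $q>3d/\epsi$ and put $B=q(q+1)^d+1$.
Choose $K>B$ so large that
\[
\frac{q+1}{K}\leq\epsi
\qquad\text{and}\qquad
(\theta_d-\epsi)\frac{K}{K-B}<\theta_d-\frac{3d}{q}.
\]
Let $N=\floor{(\theta_d-\epsi)m}$ and $L=m(K-B)-K-q$, and let $\Delta$ be the $N\times d$ matrix with all entries equal to $K$.
If $\Delta\in\mcH(L\one)$ held for infinitely many $m$, then $\mcD$ would contain a point with $\|\rho\|_1=d(\theta_d-\epsi)K/(K-B)$, contrary to Lemma~\ref{lem:limit}.
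So for large $m$ there is a finite strategy in the labeled game, of height at most $L\one$, that creates a pure point of value greater than $K$.
Let $R$ bound its number of rounds.

Presenter follows this strategy in the $d$-dimensional game, replacing each integer vector $v$ by $\frac1K\brac{v+\frac1R\one}$.
These weights lie in $(0,\epsi]$, and (R2) provides the uncovered points.
A pure point of value greater than $K$ would violate the vector constraint.
Thus Algorithm must use color $N+1$, and at that moment Presenter stops.

It remains to color the presented set.
Fix a point $p$ and a coordinate, and count in the integer weights.
The intervals with $p$ in their interior contribute at most $L$.
By (R1), the intervals with endpoint $p$ all have one color, except possibly the last of them, so they contribute at most $K+q$.
The total is at most $m(K-B)$.

There are fewer than $(q+1)^d$ different vectors.
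Split the intervals of each vector evenly among $m$ colors, using the quoted result.
Each color then carries at most $K-B+q(q+1)^d=K-1$ at every point and in every coordinate.
The added terms $\frac1R$ sum to at most $1$, so the vector constraint holds.
\end{proof}

For comparison, if all weights are at most $\epsi<\frac12$, the level method of~\cite{AFLN,KT,N} uses at most $\frac{2dm}{1-2\epsi}+1$ colors.
We recall the argument.
Let the \emph{size} of an interval be its largest weight, so that sizes sum to at most $dm$ at each point, and put $b=\frac12-\epsi$.
Give a new interval the least color $t$ such that, at each of its points, earlier intervals with colors at most $t$ have total size below $tb$.
Then $t\leq dm/b+1$, and the interval contains a \emph{witness} point at which the colors below $t$ already have total size at least $(t-1)b$.

Consider the intervals of color $t$ through a point $p$ whose witnesses are at or to the right of $p$.
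They all contain the nearest of these witnesses.
The test passed by the last of them shows that the others have total size below $b$, so together they have size below $\frac12$.
The same holds on the left, and the vector constraint follows.

\section{Interval coloring}\label{sec:general}

\begin{theorem}\label{thm:general}
For every $d\geq1$, $\epsi>0$ and all sufficiently large $m$, Presenter has a finite strategy in the $d$-dimensional game that forces at least
\[
\brac{(3+\sqrt2)d+2-\sqrt2-\epsi}m
\]
colors on an $m$-colorable set.
\end{theorem}

The following lemma supplies the final phase of the strategy.

\begin{lemma}\label{lem:heavy}
For $d\geq0$, $m\geq1$ and $\eta\in(0,\frac12)$, Presenter has a finite strategy in the $d$-dimensional game that forces $d(3m-2)$ colors on an $(m+d)$-colorable set, and in which every vector has an entry greater than $1-\eta$.
\end{lemma}

\begin{proof}
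For $d=0$, present nothing.
For $d\geq1$, let $\Sigma$ be the strategy for $d-1$.
Choose $R\geq1$ bounding both its number of rounds and its number of possible endpoints.
Put $c=3m-2$.
We may assume that all colors belong to $[dc]$.

Presenter first uses vectors $(1-\gamma)e_d$, where $\gamma\in(0,\eta)$ is the \emph{gap}.
Intersecting intervals of this kind need different colors.
A \emph{block} consists of $c$ runs of the Kierstead--Trotter strategy for $m$-colorable sets, in disjoint regions.
A run is interrupted at the first interval whose color is not on a marked interval of the block, and that interval is then \emph{marked}.
Such an interval appears because a complete run forces $c$ colors.
Presenter builds $R\binom{dc}{c}$ blocks in disjoint regions.
Some $R$ of them have the same set $C$ of marked colors.

The gaps are chosen by bisection.
Let $T$ bound the number of rounds in all the blocks, and start with the range $(0,2^T)$.
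The next gap is $\eta(2R)^{-r}$, where $r$ is the midpoint of the range.
After a marked interval keep the lower half of the range, and after an unmarked one keep the upper half.
All the exponents $r$ are positive integers, and those of marked intervals exceed those of unmarked intervals.
Hence there is $\xi\in(0,\eta/R]$ such that every marked gap is less than $\xi$ and every unmarked gap is at least $R\xi$.

Now Presenter plays $\Sigma$, giving each interval the weight $\xi$ in coordinate $d$.
The possible endpoints are placed so that a block with color set $C$ lies between any two of them.
No new interval can get a color from $C$, so Algorithm uses at least $c+(d-1)c$ colors.

Off-line, use $m+d-1$ colors for the intervals of $\Sigma$.
Color the unmarked intervals of the blocks with the first $m$ of these colors, so that intersecting ones differ.
This is allowed because their gaps are at least $R\xi$.
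The marked intervals are pairwise disjoint and take one more color.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a small $\delta>0$, and put $m'=\floor{m/(1+5d\delta)}$ and $n=\ceil{(\theta_d-\delta)m'}\leq2dm'$.
Let $\Sigma$ be the strategy of Theorem~\ref{thm:small} for $\delta$ and $m'$, and let $\eta>0$ be the least weight it can use.

Presenter maintains an open region $W$ and a collection of intervals with distinct colors.
Every collected interval contains $W$, and every other presented interval is disjoint from $W$.
While the collection has fewer than $n$ members, Presenter runs $\Sigma$ inside $W$ until an interval $I$ gets a color that is missing from the collection.
This must happen, since $\Sigma$ forces $n$ colors.
Some open part of $I$ avoids all other intervals of the run.
It becomes the new $W$, and $I$ joins the collection.

When $n$ intervals have been collected, Presenter plays the strategy of Lemma~\ref{lem:heavy} for $m'$ and $\eta$ inside $W$.
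The collected intervals have weight at least $\eta$ in every coordinate, so their colors cannot be used in this phase.
Algorithm therefore uses at least $n+d(3m'-2)$ colors.
For small $\delta$ and large $m$, this is at least $(\theta_d+3d-\epsi)m$.

Apart from the collected intervals, different runs are disjoint from each other and from the final phase.
So $m'+d$ colors suffice for the uncollected intervals.
Any $\floor{1/\delta}$ collected intervals can share a color, so the collection takes at most $4d\delta m'+1$ further colors.
The total is at most $m$ when $m$ is large.
\end{proof}

Every vector in this construction has an entry of at least $1/K$, where $K$ depends only on $d$ and $\epsi$.
For $k\geq dK$ the cardinality constraint then follows from the vector constraint.
Thus Theorem~\ref{thm:general} also holds in the $(k,d)$ game when $k$ is large enough in terms of $d$ and $\epsi$.

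\section{Unit interval coloring}\label{sec:unit}

\begin{theorem}\label{thm:unit}
For all $k,m\geq1$ and $d\geq2k-1$, Presenter has a finite strategy in the unit $(k,d)$ game that forces at least $km$ colors on an $(m+k4^k)$-colorable set.
\end{theorem}

\begin{proof}
The strategy has $m$ phases.
Phase $t$ consists of intervals $I_{t,1},I_{t,2},\ldots$, and we call $j$ the \emph{index} of $I_{t,j}$.
An interval is \emph{marked} if its color has not occurred earlier in its phase.
A phase ends with its $k$-th marked interval.
We will see that the index never exceeds $2k-1$.

\medskip
\noindent\textbf{Positions.}
Presenter maintains an open range $J$, initially $(0,1)$, with midpoint $p$.
The next interval $I$ is $[p-1,p]$ in an odd phase and $[p,p+1]$ in an even phase.
If $I$ gets marked, $J$ is replaced by its half inside $I$.
Otherwise $J$ is replaced by its half outside $I$.
It follows that:
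\begin{itemize}
\item intervals from phases of the same parity have a common point, $0$ or $1$;
\item a marked interval meets every later interval;
\item an unmarked interval is disjoint from all later intervals in phases of the other parity.
\end{itemize}

\medskip
\noindent\textbf{Weights.}
At the start of phase $t$, each coordinate $i$ has a range $(a_{t,i},b_{t,i})$ with midpoint $r_{t,i}$.
The initial range is $(0,2^m)$.
For the next phase Presenter keeps the upper half if $I_{t,i}$ is marked, the lower half if it is unmarked, and the whole range if it was not presented.
All these midpoints are integers, and
\begin{align}
a_{s,i}&<r_{t,i}&&\text{if }s\leq t,\label{eq:u1}\\
r_{s,i}&\leq a_{t,i}&&\text{if $s<t$ and $I_{s,i}$ is marked},\label{eq:u2}\\
r_{t,i}&<r_{s,i}&&\text{if $s<t$ and $I_{s,i}$ is unmarked}.\label{eq:u3}
\end{align}
Let $\gamma(r)=(2k)^{r-2^m-1}$.
For integers $r'<r<2^m$ we have $\gamma(r)\leq(2k)^{-2}$ and $2\gamma(r')\leq\gamma(r)/k$.
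The weight of $I_{t,j}$ in coordinate $i$ is
\[
\begin{cases}
1-\gamma(r_{t,j})&\text{if }i=j,\\
2\gamma(r_{t,i})&\text{if $i<j$ and $I_{t,i}$ is unmarked},\\
2\gamma(a_{t,i})&\text{otherwise}.
\end{cases}
\]

\medskip
\noindent\textbf{Colors used by Algorithm.}
An unmarked interval $I_{t,i}$ meets every later interval of its phase, and their weights in coordinate $i$ sum to more than $1$.
So no color occurs three times in a phase.
Hence at most $k-1$ unmarked intervals precede the $k$-th marked one, and all indices are at most $2k-1\leq d$.

A marked interval $I_{s,i}$ meets every interval of a later phase.
By~\eqref{eq:u2}, that interval has weight at least $2\gamma(r_{s,i})$ in coordinate $i$, so it gets a different color.
Thus the $km$ marked intervals have distinct colors.

\medskip
\noindent\textbf{Off-line coloring.}
Say that an interval is \emph{light for} $I_{s,i}$ if its weight in coordinate $i$ is at most $\gamma(r_{s,i})/k$.
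Any set of at most $k$ intervals with distinct indices, each light for all the others, can share a color.
Indeed, in a coordinate that is one of their indices, the sum is at most $1$ by lightness.
In any other coordinate it is at most $2k(2k)^{-2}$.

By~\eqref{eq:u1}, the marked intervals of phase $t$ form such a set.
Give them color $t$.

A \emph{staircase} is a set of at most $k$ unmarked intervals along which both the phase and the index strictly increase.
Let $I_{s,i}$ and $I_{t,j}$ lie in a staircase, with $s<t$ and $i<j$.
The weight of $I_{t,j}$ in coordinate $i$ is at most $2\gamma(r_{t,i})$, so it is light for $I_{s,i}$ by~\eqref{eq:u3}.
The weight of $I_{s,i}$ in coordinate $j$ is $2\gamma(a_{s,j})$, so it is light for $I_{t,j}$ by~\eqref{eq:u1}.
Hence a staircase can share a color.

The \emph{type} of a phase consists of its parity and the set of indices of its unmarked intervals.
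This set lies in $[2k-2]$, so there are at most $2\cdot4^{k-1}$ types.
Fix a type with indices $i_1<\dots<i_n$, where $1\leq n<k$, and let $t_1<\dots<t_z$ be its phases.
The unmarked intervals of these phases are partitioned into the staircases
\[
S_x=\set{I_{t_{x-n+h},\,i_h}:\ h\in[n],\ 1\leq x-n+h\leq z},\qquad x=1,\ldots,z+n-1 .
\]
For $x\leq z$, give $S_x$ the color $t_x+1$.
Its members come from phases up to $t_x$ with the parity of $t_x$, so they are disjoint from the intervals of phase $t_x+1$.
No other staircase, of any type, gets this color.
Give each of the remaining $n-1$ staircases a new color of its own.
Altogether we use at most $m+1+2k\cdot4^{k-1}\leq m+k4^k$ colors.
\end{proof}

A standard algorithm nearly matches this bound, for every $d$.
Put the interval $[x,x+1]$ in group $\ceil{x}$.
The intervals of one group have a common point, and different groups of the same parity are disjoint.
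Run First-Fit within each group, with one palette for the odd groups and another for the even groups.

In an $m$-colorable set, a group has at most $km$ intervals.
Two intervals that are each alone in their color within a group cannot share a color in any valid coloring, so there are at most $m$ of them (compare~\cite[Proposition~1.4]{KYY}).
A group therefore uses at most $(km+m)/2$ colors, and the two palettes together have at most $(k+1)m$.

We finish by stating the resulting ratios.
For a randomized algorithm, we count the expected number of colors on an input fixed in advance.

\begin{theorem}\label{thm:ratios}
For deterministic and for randomized algorithms, the asymptotic competitive ratio is
\begin{enumerate}
\item at least $(3+\sqrt2)d+2-\sqrt2$ in the $d$-dimensional game, for $d\geq1$;
\item between $\sqrt2(d-1)+2$ and $\frac{2d}{1-2\epsi}$ in the $d$-dimensional game with weights at most $\epsi$, for $d\geq1$ and $0<\epsi<\frac12$;
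\item between $k$ and $k+1$ in the unit $(k,d)$ game, for $k\geq1$ and $d\geq2k-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The deterministic bounds follow from Theorems~\ref{thm:small}, \ref{thm:general} and~\ref{thm:unit} and the two algorithms above.
It remains to extend the lower bounds to randomized algorithms, as Leonardi and Vitaletti~\cite{LV} did for intervals of weight $1$.

Take a finite strategy with $T$ leaves that forces $n$ colors on an $m$-colorable set.
Each leaf specifies an input.
Choose $s$ leaves independently and uniformly, and present their inputs one after another, translated far apart.
The union is $m$-colorable.

Fix a deterministic algorithm.
Whatever happened before, the next input is, with probability at least $1/T$, the one that the strategy would produce against it.
So the expected number of colors is at least $n\brac{1-(1-1/T)^s}$.
By averaging, every randomized algorithm has a fixed input with at least this expectation.
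Letting $s\to\infty$ completes the proof.
\end{proof}

\end{document}
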